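# GLOBAL CONVERGENCE OF NEWTON'S METHOD FOR CONVEX TWO-POINT PROBLEMS BELOW THE SECOND EIGENVALUE, WITH ERROR ANALYSIS

Claude

*Autonomous unpublished manuscript*

We study the undamped Newton method for $-u''=f(x,u)$, $u(0)=u(1)=0$, and for the corresponding difference equations, when $f$ is convex in $u$ and its slopes lie in a compact interval below the second eigenvalue. If a solution exists, the method converges from every starting function at which the first step is defined. The sign of one eigenvalue decides whether the limit is the least solution or the greatest, which may be unstable. The bound on the slopes cannot be raised. On smooth bounded domains in several dimensions the result holds under a more restrictive bound, and in the disc it fails under the original one.

For $u''+u^{1+p}=0$, $0<p\leqslant1$, we deduce explicit regions of convergence to the positive solution.

## INTRODUCTION

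We are concerned with equations

$$Au=f(u),\tag{1}$$

where $A$ is a second order differential or difference operator and $f(u)(x)=f(x,u(x))$ is convex in $u$. Newton's method for (1) reads

$$(A-f'(u_n))u_{n+1}=f(u_n)-f'(u_n)u_n,\qquad n=0,1,2,\dots\tag{2}$$

The convergence theorems of Rokne [15] and Argyros [2] for Hölder continuous derivatives are both tested on a discretisation of

$$u''+u^{1+p}=0,\qquad u(0)=u(1)=0,\tag{3}$$

with $p=\frac12$ and $u_0=130\sin\pi x$. In [2] the hypotheses are verified only after preliminary iterations have reduced the Newton correction to about $10^{-4}$. This leaves open which starting functions lead to the solution.

The classical global theory for convex equations ([11], [16], [13, Section 13.3]) does not answer the question. It requires $(A-f'(u))^{-1}$ to have one sign, and for Dirichlet problems it yields only the least, stable solution. The positive solution of (3) is unstable, and the Green function of the linearisation changes sign. The same holds for the upper solution in the problem of Ambrosetti and Prodi [1]. Global algorithms for such solutions use other devices, such as mountain pass deformations [7] or a Lyapunov–Schmidt reduction [5].

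We show that in one dimension (2) needs no such device if the slopes of $f$ lie in a compact interval below the second eigenvalue of $A$. Suppose that (1) is solvable. Then the iterates converge to the greatest solution when the first eigenvalue of $A-f'(u_0)$ is negative, and to the least solution when it is positive (Theorem 1). When it is zero, the first step is undefined. This describes the basins completely, as Cayley [6] did for a quadratic polynomial. The positive case is classical, and the negative case is, to our knowledge, new. Theorems 2 and 3 treat several dimensions and show that the hypotheses are needed. Section 3 gives a geometric bound for the residuals and returns to (3).

The iterates need not be monotone, but one linear functional of them is. We find it by subtracting an operator of rank one from $A^{-1}$, a device taken from the theory of Markov chains [12]. A different reduction of (1) to a scalar equation appears in [4], and a monotone scalar plays a similar part in Howard's policy iteration [10]. Our error estimate adapts Radzik's use of the product of residual and slope [14]. Cycles of Newton's method for piecewise linear systems, of the kind used in Theorem 3, are known in finite dimensions [3].

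## 1 PRELIMINARIES

Let $E=L^\infty(S)$, where $S$ is a finite measure space, possibly a finite set. Let $A$ be a linear bijection from a subspace $\mathcal D\subset E$ onto $E$ whose inverse $K$ is bounded and positive, that is, order preserving. The function $f(x,u)$ is measurable in $x$ and convex in $u$, and $f(0)\in E$.

No differentiability is required. The symbol $f'(u)$ denotes any measurable choice of subgradients, so that

$$f(v)\geqslant f(u)+f'(u)(v-u).\tag{4}$$

We assume that for some $b\in E$ all subgradients satisfy

$$0\leqslant f'(u)\leqslant b.\tag{5}$$

A lower bound $-c$ is reduced to this case by passing to $A+c$, $f(u)+cu$ and $b+c$, which changes neither (1) nor (2). The spectral radius is denoted by $\rho$.

**DEFINITION 1:** A *splitting* consists of an element $a\geqslant0$ of $E$ and a bounded linear functional $\ell$, with $\ell(r)>0$ whenever $0\neq r\geqslant0$, such that:

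(i) the operator $K_0y=Ky-\ell(y)a$ is positive;

(ii) the operator $T=bK_0$ satisfies $\rho(T)<1$;

(iii) for some $j\geqslant1$ and $C$ we have $\ell(Kr)+\|K^jr\|\leqslant C\ell(r)$ for all $r\geqslant0$.

Fix a splitting and put $m(u)=\ell(Au)$. Then

$$u=m(u)a+K_0Au,\qquad u\in\mathcal D.\tag{6}$$

For the two-point problem, $m(u)$ will be the value of $u$ at one interior point. For $V\in E$ with $0\leqslant V\leqslant b$ we set

$$\psi_V(y)=\ell\big((I-VK_0)^{-1}y\big),\qquad \sigma(V)=\psi_V(Va)-1.$$

The Neumann series converges by (ii). Thus $\psi_V$ is a positive functional, and

$$|\sigma(V)|\leqslant\Gamma:=\max\{1,\psi_b(ba)\}.$$

**LEMMA 1.** *There is a constant $\Lambda$ such that, for $0\leqslant V\leqslant b$,*

$$\ell(r)\leqslant\psi_V(r)\leqslant\psi_b(r)\leqslant\Lambda\ell(r),\qquad r\geqslant0.\tag{7}$$

*Moreover,*

$$\psi_V((V-A)u)=\sigma(V)m(u),\qquad u\in\mathcal D,\tag{8}$$

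*and $A-V$ has a bounded inverse if $\sigma(V)\neq0$.*

**PROOF:** The first two inequalities follow from the Neumann series. We have $\psi_b(r)=\sum_i\ell(T^ir)$ and $0\leqslant T\leqslant\|b\|K$. By (iii), the terms with $i<j$ are at most $(C\|b\|)^i\ell(r)$. The others are at most $C\|\ell\|\|b\|^j\|T^{i-j}\|\ell(r)$. These bounds are summable by (ii), which proves (7).

By (6),

$$(A-V)u=(I-VK_0)Au-m(u)Va,$$

and applying $\psi_V$ gives (8). If $\sigma(V)\ne0$, the two identities show that the unique solution of $(A-V)u=y$ is

$$u=K(I-VK_0)^{-1}(y+tVa),\qquad t=-\psi_V(y)/\sigma(V).\qquad∎$$

Since $|K_0f(u)-K_0f(v)|\leqslant K_0(b|u-v|)$, some iterate of the map $u\mapsto ta+K_0f(u)$ is a contraction. Hence for each real $t$ there is a unique $U_t\in E$ with

$$U_t=ta+K_0f(U_t).$$

It is Lipschitz continuous in $t$. It is also nondecreasing in $t$, because the map is order preserving.

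**DEFINITION 2:** The *reduced function* is

$$\varphi(t)=\ell(f(U_t))-t.$$

The *line* of $u\in E$, with $V=f'(u)$, is

$$L_u(t)=\psi_V(f(u)-Vu)+\sigma(V)t.$$

By (6), the solutions of (1) are exactly the functions $U_t$ with $\varphi(t)=0$, and then $t=m(U_t)$. By (8),

$$L_u(m(v))=\psi_V\big(f(u)+V(v-u)-Av\big),\qquad v\in\mathcal D.\tag{9}$$

**LEMMA 2.** (i) *For every $u\in E$ we have $L_u\leqslant\varphi$. The function $\varphi$ is convex, with Lipschitz constant at most $\Gamma$.*

(ii) *If $u\in\mathcal D$, $r=f(u)-Au\geqslant0$ and $t=m(u)$, then*

$$\ell(r)\leqslant L_u(t)\leqslant\varphi(t)\leqslant\Lambda\ell(r),\qquad 0\leqslant U_t-u\leqslant K_0(I-T)^{-1}r.\tag{10}$$

**PROOF:** (i) Put $y=f(U_t)$. Since $U_t=ta+K_0y$, inequality (4) gives

$$(I-VK_0)y\geqslant f(u)-Vu+tVa.$$

Applying $\psi_V$ yields $\varphi(t)\geqslant L_u(t)$, with equality if $u=U_t$. So $\varphi$ is the maximum of the lines, whose slopes lie in $[-\Gamma,\Gamma]$.

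(ii) By (9), $L_u(t)=\psi_V(r)$. Now put $y=f(U_t)-Au$. Then $U_t-u=K_0y$ and $\varphi(t)=\ell(y)$. Write $f(U_t)-f(u)=Q(U_t-u)$ with $0\leqslant Q\leqslant b$. This gives $y=(I-QK_0)^{-1}r$, so $\varphi(t)=\psi_Q(r)$. The assertions follow from (7) and the Neumann series. ∎

## 2 MAIN CONVERGENCE RESULTS

We stop the iteration at the first $n\geqslant1$, if there is one, for which $u_n$ solves (1), and we regard that iterate as the limit. Write

$$V_n=f'(u_n),\qquad \sigma_n=\sigma(V_n),\qquad L_n=L_{u_n},$$

and, for $n\geqslant1$,

$$t_n=m(u_n),\qquad r_n=f(u_n)-Au_n,\qquad \theta_n=L_n(t_n).$$

By (2), (4) and (9),

$$r_n\geqslant0,\qquad L_{n-1}(t_n)=0,\qquad t_{n+1}=t_n-\theta_n/\sigma_n,\tag{11}$$

as long as the slopes $\sigma_n$ are nonzero. Each Newton step therefore finds the zero of an affine minorant of $\varphi$.

**PROPOSITION 1.** *Assume that a splitting exists, and let $u_0\in E$ satisfy $\sigma_0\ne0$.*

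(i) *Suppose that (1) has a solution. Then the iteration is well defined, and $\sigma_n$ has the sign of $\sigma_0$ until it stops. If $\sigma_0>0$, then (1) has a greatest solution, $u_n$ converges to it in $E$, and $t_n$ decreases. If $\sigma_0<0$, then (1) has a least solution, $u_n$ converges to it in $E$, and $t_n$ increases.*

(ii) *Suppose that (1) has no solution and that $\sigma(f'(u))$ takes both signs as $u$ ranges over $E$. Then $\sigma_n\sigma_0\leqslant0$ for some $n$.*

**PROOF:** We treat $\sigma_0>0$. For the other case, reverse the $t$-axis.

(i) *Step 1. The sign is preserved.* Suppose that $\sigma_{n-1}>0$, so that $u_n$ exists by Lemma 1. For every zero $\tau$ of $\varphi$,

$$L_{n-1}(\tau)\leqslant0=L_{n-1}(t_n).$$

Hence $t_n\geqslant\tau$. If $r_n=0$, then $t_n$ is the greatest zero and $u_n$ is the greatest solution. Otherwise (10) gives

$$L_n(t_n)=\theta_n>0\geqslant L_n(\tau).$$

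Thus $\sigma_n>0$ and $t_{n+1}<t_n$.

*Step 2. The numbers $t_n$ converge.* Suppose that the iteration does not stop. Then $t_n$ decreases to a limit $t^*$ which is not less than any zero of $\varphi$. By (10) and (11),

$$0\leqslant\varphi(t_n)\leqslant\Lambda\theta_n\leqslant\Lambda\Gamma(t_n-t_{n+1})\to0.$$

So $t^*$ is the greatest zero, and $u^*=U_{t^*}$ is the greatest solution. Also $\ell(r_n)\to0$.

*Step 3. The iterates converge.* Let $v=u_{n+1}-u_n$. Then $Av=r_n+V_nv$, so by (6)

$$|v|\leqslant|t_{n+1}-t_n|\,a+K_0r_n+K_0(b|v|).$$

By (5) we have $r_{n+1}\leqslant b|v|$. Therefore

$$0\leqslant r_{n+1}\leqslant(I-T)^{-1}\big(|t_{n+1}-t_n|\,ba+Tr_n\big).$$

Apply this $j$ times and use Definition 1(iii). We obtain

$$\|r_{n+j}\|\leqslant C'\big(|t_n-t_{n+j}|+\ell(r_n)\big)\to0.$$

By (10), $\|U_{t_n}-u_n\|\to0$. Since $U_{t_n}\to u^*$, we conclude that $u_n\to u^*$.

(ii) The function $\varphi$ lies above lines with slopes of both signs, so it tends to $+\infty$ in both directions. As it has no zero, its minimum is positive. Suppose that all $\sigma_n$ are positive. Then $t_n-t_{n+1}\geqslant\min\varphi/(\Lambda\Gamma)$, so $t_n\to-\infty$. This contradicts

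$$\varphi(t_n)\leqslant\Lambda L_n(t_n)\leqslant\Lambda L_n(t_1)\leqslant\Lambda\varphi(t_1).\qquad∎$$

We next construct splittings. We call $A$ a *two-point operator* if it is either

- $-d^2/dx^2$ on $(0,1)$ with zero boundary values, or
- a symmetric tridiagonal matrix of order at least two whose entries next to the diagonal are negative.

The eigenvalues of $A-V$ are written $\mu_1(V)<\mu_2(V)\leqslant\cdots$, and $\lambda_i=\mu_i(0)$.

**PROPOSITION 2.** *Let $A$ be a two-point operator plus a constant, and suppose that $A$ is positive definite. If $b\geqslant0$ and $\mu_2(b)>0$, then there is a splitting for which $m(u)>0$ whenever $u\in\mathcal D$ is positive on $S$.*

**PROOF:** By Sturm's oscillation theorem and its matrix form [9], the second eigenfunction $\chi$ of $A-b$ changes sign exactly once and has no other interior zero.

Suppose first that $\chi(z)=0$ at some $z\in S$, as is always the case for the differential operator. Let $A_0$ be $A$ with an additional zero boundary condition at $z$, and let $K_0=A_0^{-1}$. Let $a$ solve $Aa=0$ on both sides of $z$, with $a(z)=1$ and zero values at the ends. The maximum principle gives $K_0\geqslant0$ and $a\geqslant0$, and

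$$Ky=K_0y+(Ky)(z)\,a.$$

We take $\ell(y)=(Ky)(z)$, so that $m(u)=u(z)$.

In the remaining case $A$ is a matrix and $\chi_i\chi_{i+1}<0$ for some $i$. Choose a vector $w\geqslant0$ supported on $\{i,i+1\}$ with

$$w_iw_{i+1}=-A_{i,i+1},\qquad w\cdot\chi=0.$$

Then $A_0=A+ww^{\mathsf T}$ is positive definite and consists of two tridiagonal blocks with nonpositive off-diagonal entries. Hence $K_0=A_0^{-1}\geqslant0$, and

$$Ky=K_0y+(w\cdot Ky)\,K_0w.$$

We take $a=K_0w$ and $\ell(y)=w\cdot Ky$, so that $m(u)=w\cdot u$.

In both cases $\chi$ restricts, on each of the two pieces, to an eigenfunction of $A_0-b$ of one sign. The least eigenvalue of $A_0-b$ is therefore $\mu_2(b)>0$. The operator $bK_0$ is compact. If $bK_0y=\nu y$ with $\nu y\neq0$, then $v=K_0y$ satisfies

$$\nu=\frac{\langle bv,v\rangle}{\langle A_0v,v\rangle}\in(0,1).$$

This proves condition (ii) of Definition 1.

The kernel $G$ of $K$ is positive, so $\ell$ is strictly positive. For a matrix, condition (iii) is then automatic. For the differential operator it holds with $j=1$, because $G(x,y)\leqslant Cy(1-y)\leqslant C'G(z,y)$. ∎

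The main theorem follows.

**THEOREM 1.** *Let $A$ be a two-point operator. Let $f$ be convex in $u$, with $f(0)\in E$ and*

$$-c\leqslant f'(u)\leqslant b,\qquad \mu_2(b)>0,$$

*for some constant $c$ and some $b\in E$. For constant $b$ the last condition is $b<\lambda_2$. Assume that (1) has a solution, and let $u_0\in E$ be arbitrary.*

(i) *If $\mu_1(f'(u_0))<0$, then (2) is well defined and converges uniformly to the greatest solution of (1).*

(ii) *If $\mu_1(f'(u_0))>0$, then (2) is well defined and converges uniformly to the least solution of (1).*

(iii) *If $\mu_1(f'(u_0))=0$, then the operator in the first step is singular.*

**PROOF:** Enlarge $c$ until $A+c$ is positive definite, and make the reduction described after (5). Proposition 2 supplies a splitting. Apply (8) to a positive first eigenfunction $e$ of $A-V$:

$$\sigma(V)\,m(e)=-\mu_1(V)\,\psi_V(e).\tag{12}$$

So $\sigma(V)$ has the sign of $-\mu_1(V)$, and Proposition 1(i) gives (i) and (ii). Part (iii) is immediate. ∎

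If $\mu_1(f'(u))$ takes both signs, as it does in [1], the iteration also detects unsolvable problems. By Proposition 1 and (12), a run with $\mu_1(f'(u_0))\neq0$ loses its initial sign without having reached a solution if and only if (1) has no solution.

The repeated evaluation of the derivative matters. The two-step method of [2], which uses each derivative twice, is not globally convergent even for a convex scalar equation. For $t+2(t+1)_+=0$ it sends every $t<-1$ to $-2$, which is not a root.

**THEOREM 2.** *Let $A=-\Delta$ with zero boundary values on a smooth bounded domain $\Omega\subset\mathbb R^d$, and let $c\geqslant0$. There is a number $b^*=b^*(\Omega,c)>\lambda_1$ with the following property. If $f$ is convex in $u$, $f(0)\in E$, $-c\leqslant f'(u)\leqslant b$ for a constant $b<b^*$, and (1) has a solution, then conclusions* (i)–(iii) *of Theorem 1 hold.*

**PROOF:** Let $e>0$ be the first eigenfunction, normalised in $L^2$. We use the following bounds for the Dirichlet heat kernel [8, Sections 4.2 and 4.6]. For all $t>0$,

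$$p_t(x,y)\leqslant C(1+t^{-1-d/2})\exp(-\lambda_1t)\,e(x)e(y),$$

and for all large $t$,

$$p_t(x,y)\geqslant\tfrac12\exp(-\lambda_1t)\,e(x)e(y).$$

Integrating in $t$, we see that the kernel of $K=(A+c)^{-1}$ is at least $\kappa e(x)e(y)$ for some $\kappa\in(0,(\lambda_1+c)^{-1})$. Likewise, the kernel of $K^j$ is at most $C'e(x)e(y)$ when $j>1+d/2$.

Take $a=e$ and $\ell(y)=\kappa\int ey$. Conditions (i) and (iii) of Definition 1 hold. Moreover $K_0e=\nu e$ with $\nu=(\lambda_1+c)^{-1}-\kappa$, and $K_0^j1$ is bounded by a multiple of $e$. Hence $\rho(K_0)\leqslant\nu$. So condition (ii) holds for the shifted problem whenever

$$b<b^*:=\nu^{-1}-c,$$

and $b^*>\lambda_1$. Since $m(u)=\kappa(\lambda_1+c)\int eu$, identity (12) and Proposition 1 apply as before. ∎

The next result shows that $\lambda_2$ cannot be replaced by a larger number in Theorem 1, and that $b^*$ cannot be replaced by $\lambda_2$ in Theorem 2. We write $C_0^1$ for the functions in $C^1(\overline\Omega)$ that vanish on the boundary.

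**THEOREM 3.** *Let $\Omega$ be $(0,1)$ or the unit disc, and let $\varepsilon_0>0$. There are a smooth convex function $F$ and a smooth function $g$ such that the Dirichlet problem $-\Delta u=F(u)+g$ has a solution, but Newton's method fails to converge for all $u_0$ in a nonempty open subset of $C_0^1$. Here $0<F'(-\infty)<\lambda_1$, and*

$$\lambda_2<F'(+\infty)<\lambda_2+\varepsilon_0\quad\text{for the interval},\qquad \lambda_1<F'(+\infty)<\lambda_2\quad\text{for the disc}.$$

**PROOF:** *Step 1. Two finite-dimensional cycles.* We apply Newton's method to $\nabla J=0$, where

$$J(\xi)=\tfrac\gamma2|\xi|^2+\tfrac12\sum_i(v_i\cdot\xi-s_i)_+^2 .$$

Call $i$ *active* at $P$ if $v_i\cdot P>s_i$. The Newton image $P'$ of $P$ solves

$$\Big(\gamma I+\sum_{\text{active}}v_iv_i^{\mathsf T}\Big)P'=\sum_{\text{active}}s_iv_i.\tag{13}$$

On the line take

$$J=-\tfrac32\xi^2+(\xi+3)_+^2+(1-\xi)_+^2,$$

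so that $\gamma=-3$. Then $-4\mapsto-2\mapsto-4$ and $6\mapsto6$.

For the second example, use the plane $\xi_1+\xi_2+\xi_3=1$ with origin at $(\frac13,\frac13,\frac13)$. Take

$$J=\tfrac32(\xi_1^2+\xi_2^2+\xi_3^2)+\tfrac12\sum_\alpha(\alpha\cdot\xi)_+^2,$$

where $\alpha$ runs over the cyclic shifts of $(7,3,-1)$ and $(4,-1,-24)$. Up to a constant this has the required form, with $\gamma=3$. At $(1,0,0)$ the active vectors are $(7,3,-1)$, $(3,-1,7)$ and $(4,-1,-24)$. The gradient of the corresponding quadratic at $(0,1,0)$ is

$$(0,3,0)+3(7,3,-1)-(3,-1,7)-(4,-1,-24)=(14,14,14),$$

which is normal to the plane. So $(1,0,0)\mapsto(0,1,0)$. By symmetry the three unit vectors form a cycle, and the origin of the plane is fixed.

In each example let $\mathcal P$ consist of the cycle and the fixed point. The $v_i$ are distinct. For $P\in\mathcal P$ the matrix in (13) is invertible, and $v_i\cdot P\neq s_i$ for all $i$.

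*Step 2. The boundary value problem.* The eigenspace of $\lambda_2$ has dimension one for the interval and two for the disc. Let $\chi(x)$ be the vector formed by an orthonormal basis. In the disc it is a radial function times $(\cos\vartheta,\sin\vartheta)$. In both cases $\chi(\Omega)$ contains a neighbourhood of $0$, so there are $\eta>0$ and distinct points $x_i\in\Omega$ with

$$\chi(x_i)=-\eta v_i.$$

For $P\in\mathcal P$, let $O_P$ be the closed ball of radius $R$ about $P\cdot\chi$ in $C_0^1$. Fix $R<\frac12\eta\min_{i,P}|v_i\cdot P-s_i|$ so small that these balls are at positive distance from one another in the maximum norm. Let $w_0$ be a multiple of the first eigenfunction so large that $w_0+v\geqslant0$ for all $v\in\bigcup O_P$.

For small $\omega>0$, let $B_i\subset B_i'$ be the balls about $x_i$ of volumes $\omega$ and $\omega+\omega^2$. Choose a smooth function $w$, bounded independently of $\omega$, which equals $\eta s_i$ on $B_i$ and $w_0$ outside $\bigcup B_i'$. Choose a smooth convex function $\beta$ with $\beta(t)=0$ for $t\geqslant0$ and $\beta(t)=-t-\omega$ for $t\leqslant-2\omega$. With $\varepsilon=\gamma\omega\eta^2$ and $\delta>0$, put

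$$F(t)=(\lambda_2-\delta\varepsilon)t+\delta\beta(t),\qquad g=-\Delta w-(\lambda_2-\delta\varepsilon)w.$$

*Step 3. The Newton map.* Let $u\in w+O_P$. Its Newton image is $w+v$, where

$$(-\Delta-\lambda_2)v=\delta(y-Qv),\qquad Q=\varepsilon-\beta'(u),\qquad y=\beta(u)+\beta'(u)(w-u).\tag{14}$$

For small $\omega$ we have $u\leqslant-2\omega$ on each active $B_i$, so there $\beta'(u)=-1$ and $y=-\eta s_i-\omega$. On the other $B_i$, and outside $\bigcup B_i'$, we have $u\geqslant0$, so $\beta'(u)=y=0$. On the remaining set, which has volume $O(\omega^2)$, both functions are uniformly bounded. Hence, uniformly in $u$ as $\omega\to0$,

$$\int Q\chi\chi^{\mathsf T}=\omega\eta^2\Big(\gamma I+\sum_{\text{active}}v_iv_i^{\mathsf T}+o(1)\Big),\qquad \int y\chi=\omega\eta^2\Big(\sum_{\text{active}}s_iv_i+o(1)\Big).$$

Put $\xi(u)=\big(\int Q\chi\chi^{\mathsf T}\big)^{-1}\int y\chi$. By (13) we can fix $\omega$ so that these inverses are bounded uniformly in $u$ and

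$$\|(\xi(u)-P')\cdot\chi\|_{C^1}<R/2$$

for all $P\in\mathcal P$ and $u\in w+O_P$.

Write $v=\xi\cdot\chi+v^\perp$, with $v^\perp$ orthogonal to the eigenspace. Equation (14) and elliptic regularity give

$$\int(y-Qv)\chi=0,\qquad \|v^\perp\|_{C^1}\leqslant C\delta(\|y\|+\|v\|).$$

For small $\delta$ these relations imply $\|v\|\leqslant C\|y\|$, for an arbitrary right side $y$. So (14) is uniquely solvable by the Fredholm alternative, and $v=\xi(u)\cdot\chi+O(\delta)$ in $C^1$, uniformly in $u$. For small $\delta$ the Newton map therefore sends $w+O_P$ into $w+O_{P'}$.

If $P$ belongs to the cycle, the iterates travel round separated sets and cannot converge. If $P$ is the fixed point, the Newton map is a continuous compact map of $w+O_P$ into itself. Schauder's theorem gives a fixed point, which solves the boundary value problem.

Finally, $F'(+\infty)=\lambda_2-\delta\varepsilon$ lies in the stated range for small $\delta$. We alter $F$ to the left of all values taken by functions in the sets $w+O_P$, keeping it smooth and convex, so that $F'(-\infty)=\lambda_1/2$. ∎

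## 3 ERROR ANALYSIS AND APPLICATIONS

The residuals decay geometrically from the first step, at a rate that depends on $f$ only through the bounds on its slopes. This remains true at a turning point, where the derivative at the solution is singular.

**PROPOSITION 3.** *In Proposition 1(i), let $u^*$ be the limit and let $t^*=m(u^*)$. Then*

$$\ell(|Au_n-f(u_n)|)\leqslant\Gamma\,|t_1-t^*|\,(1+\Lambda^{-2})^{-(n-1)/2},\qquad n\geqslant1.\tag{15}$$

*Suppose in addition that $f'$ is Hölder continuous in $u$ with exponent $p\in(0,1]$, uniformly in $x$, and that $A-f'(u^*)$ has a bounded inverse. Then $\|u_{n+1}-u^*\|\leqslant C\|u_n-u^*\|^{1+p}$ for all large $n$.*

**PROOF:** Again let $\sigma_0>0$. We need only consider indices with $r_n\ne0$. The convex function $\varphi$ is then positive and increasing on $(t^*,\infty)$. Put

$$S_n=\int_{t_n}^\infty\frac{dt}{\varphi(t)^2}.$$

Since $\varphi(t)\geqslant L_n(t)=\theta_n+\sigma_n(t-t_n)$, we have $S_n\leqslant(\theta_n\sigma_n)^{-1}$. On $[t_{n+1},t_n]$ we have $\varphi\leqslant\varphi(t_n)\leqslant\Lambda\theta_n$. Therefore

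$$S_{n+1}-S_n\geqslant\frac{\theta_n/\sigma_n}{\Lambda^2\theta_n^2}\geqslant\Lambda^{-2}S_n.$$

Also $\varphi(t)\leqslant\Gamma(t-t^*)$, so $S_1\geqslant\Gamma^{-2}(t_1-t^*)^{-1}$. Finally $\theta_n/\sigma_n=t_n-t_{n+1}\leqslant t_1-t^*$. Hence

$$\theta_n^2\leqslant\frac{t_1-t^*}{S_n}\leqslant\Gamma^2(t_1-t^*)^2(1+\Lambda^{-2})^{1-n},$$

and (15) follows from (10).

The last assertion is the usual local estimate (compare [2]). It follows from $V_n\to f'(u^*)$ and

$$(A-V_n)(u_{n+1}-u^*)=f(u_n)-f(u^*)-V_n(u_n-u^*).\qquad∎$$

In the rest of the paper, $A$ is either $-d^2/dx^2$ or the matrix $h^{-2}\operatorname{tridiag}(-1,2,-1)$ on the interior points of the mesh $h=1/N$, $N\geqslant3$. In the matrix case an integral means $h$ times the sum over these points. Put $\lambda(k)=k^2$ in the first case and $\lambda(k)=4h^{-2}\sin^2(kh/2)$ in the second. Then $\sin kx$ satisfies the differential or difference equation with eigenvalue $\lambda(k)$. In particular, $\lambda_1=\lambda(\pi)$ and $\lambda_2=\lambda(2\pi)$.

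**Example 1:** Let $0\leqslant f'\leqslant b=\lambda(k)$ with $0<k<2\pi$, and let $N$ be even in the matrix case. The splitting of Proposition 2 has $z=\frac12$ and

$$\ell(y)=\tfrac12\int\min(x,1-x)\,y.$$

By the symmetry of $K_0$ we have $\psi_V(y)=\int\psi y$. Here $\psi$ is positive, vanishes at the ends, satisfies $A\psi=V\psi$ away from $\frac12$, and has $\psi(\frac12)=\frac14$.

For $V=b$ this function is $\sin kx/(4\sin\frac k2)$ on the left half, and it is symmetric. We may therefore take

$$\Lambda=\frac{k}{2\sin(k/2)}.$$

Since $a\leqslant1$ and $\ell(1)=\frac18$, we have $\Gamma\leqslant5\Lambda$. Thus (15) becomes

$$\int\min(x,1-x)\,|Au_n-f(u_n)|\leqslant10\Lambda\,\big|u_1(\tfrac12)-u^*(\tfrac12)\big|\,(1+\Lambda^{-2})^{-(n-1)/2}.\tag{16}$$

For fixed $k$ the constant $\Lambda$ does not depend on the mesh.

In (3) the derivative is unbounded. It suffices to control it below an upper bound for the solution.

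**PROPOSITION 4.** *Let $f:\mathbb R\to\mathbb R$ be convex, nondecreasing and continuously differentiable. Let $u^*$ solve (1), and let $M\in E$ satisfy*

$$u^*\leqslant M,\qquad \mu_1(f'(u^*))<0<\mu_2(f'(M)).$$

(i) *The capped iteration*

$$(A-f'(v_n))u_{n+1}=f(v_n)-f'(v_n)v_n,\qquad v_n=\min(u_n,M),\tag{17}$$

*converges uniformly to $u^*$ from every $u_0\in E$ with $\mu_1(f'(v_0))<0$.*

(ii) *Take the splitting of Proposition 2 for $b=f'(M)$. Suppose that $W\in E$ and $\tau\in\mathbb R$ satisfy*

$$\tau a+K_0f(W)\leqslant W\leqslant M.$$

*If in* (i) *we also have $u_0\leqslant M$ and $m(u_1)\leqslant\tau$, then $u_n\leqslant W$ for all $n\geqslant1$. In that case (17) coincides with Newton's method (2).*

**PROOF:** Let $\tilde f(x,\cdot)$ equal $f$ up to $M(x)$ and continue along its tangent beyond. Then (17) is Newton's method for $Au=\tilde f(u)$, and Theorem 1 applies to this equation. Starting the iteration at $u^*$ shows that $u^*$ is its greatest solution. This proves (i).

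For (ii), the iterates of $u\mapsto\tau a+K_0\tilde f(u)$ starting from $W$ decrease to $U_\tau$, so $U_\tau\leqslant W$. Since $t_n\leqslant t_1\leqslant\tau$, inequality (10) gives $u_n\leqslant U_{t_n}\leqslant U_\tau\leqslant W$. ∎

We now take $f(u)=u_+^{1+p}$. Define $M_0$ by $M_0^p=\frac32\pi^2$ for the differential equation and by $M_0^p=(2-2h)\lambda_1$ for the difference equations.

**THEOREM 4.** *Let $0<p\leqslant1$. Then $(1+p)M_0^p<\lambda_2$. Fix a constant $M\geqslant M_0$ with $(1+p)M^p<\lambda_2$.*

(i) *The equation $Au=u_+^{1+p}$ has exactly one positive solution $u^*$. For every $u_0\in E$, iteration (17) converges to $u^*$ if $\mu_1(f'(v_0))<0$, and to $0$ if $\mu_1(f'(v_0))>0$.*

(ii) *Let $N$ be even in the matrix case. Let $0<k<2\pi$, $0<B\leqslant M$ and $B^p\leqslant\lambda(k)$, and put $\tau=B\sin(k/2)$. Suppose that $0<c_1\leqslant c_2\leqslant M$ and that*

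$$c^p\Big(1+p-\frac{pc}{\tau}\Big)>\Big(\frac32\Big)^p\lambda_1\qquad\text{for }c=c_1,\ c_2.\tag{18}$$

*Then the unmodified Newton method (2) converges to $u^*$ from every $u_0\in E$ with*

$$c_1\sin\pi x\leqslant u_0(x)\leqslant c_2\sin\pi x.$$

**PROOF:** For the differential equation the first assertion follows from $3\pi^2<4\pi^2$. For the matrix, $\lambda_2=2(1+\cos\pi h)\lambda_1$, and $\cos\pi h>1-2h$ when $0<h<\frac12$.

(i) A positive solution is obtained by minimising $\langle Au,u\rangle$ on the unit sphere of $L^{2+p}$ and rescaling. We show that every positive solution $u$ satisfies $u\leqslant M_0$. For the differential equation, conservation of energy gives

$$(\max u)^p=2(2+p)\Big(\int_0^1\frac{dt}{\sqrt{1-t^{2+p}}}\Big)^2\leqslant\Big(1+\frac p2\Big)\pi^2\leqslant M_0^p.$$

For the matrix, put $s=\sin\pi x$, and let $\bar u$ be the mean of $u$ with weight $s$. Testing the equation with $s$ and using Jensen's inequality gives $\bar u^p\leqslant\lambda_1$. The function $u(x)+u(1-x)$ is concave and symmetric, so it is ordered in the same way as $s$. By Chebyshev's inequality and the concavity of $u$,

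$$\bar u\geqslant\frac1{N-1}\sum_iu_i\geqslant\frac{\max u}{2-2h}.$$

Since $2-2h\geqslant1$ and $p\leqslant1$, we again obtain $u\leqslant M_0$.

Every positive solution also satisfies

$$\langle(A-f'(u))u,u\rangle=-p\int u^{2+p}<0,$$

so $\mu_1(f'(u))<0$. By the proof of Proposition 4, it is the greatest solution of $Au=\tilde f(u)$. Hence it is unique. The least solution of that equation is $0$, and Theorem 1 completes the proof of (i).

(ii) We use the splitting of Example 1 with $b=f'(M)$. The function

$$W=B\sin(k\min(x,1-x))$$

satisfies $0\leqslant W\leqslant M$ and

$$W=\tau a+K_0(\lambda(k)W)\geqslant\tau a+K_0f(W).$$

By Proposition 4 and (12), it remains to show that $\sigma_0>0$ and $t_1\leqslant\tau$. Since $L_0(0)\leqslant\varphi(0)=0$, both statements follow from $L_0(\tau)>0$.

Let $\psi$ represent $\psi_{V_0}$, and put $s=\sin\pi x$ and $\chi=\sin2\pi x$. On $(0,\frac12)$,

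$$(\psi'\chi-\psi\chi')'=(\lambda_2-V_0)\psi\chi\geqslant0,$$

and the Wronskian vanishes at $0$. In the matrix case the same argument applies to $\psi_{i+1}\chi_i-\psi_i\chi_{i+1}$. Thus $\psi/\chi$ increases on $(0,\frac12)$, as does $s$.

By Chebyshev's inequality, the mean of $s$ over $(0,\frac12)$ with weight $\psi$ is at least its mean with weight $\chi$. The latter equals $\frac23$ for the differential equation. For the matrix, summing the trigonometric series gives

$$\frac{\cot(\pi h/2)+\cot(3\pi h/2)}{4\cot\pi h}=\frac{1+\cos\pi h}{1+2\cos\pi h}\geqslant\frac23.$$

The right half is treated in the same way, and $s(\frac12)=1$. Hence $\int\psi s\geqslant\frac23\int\psi$. Jensen's inequality now yields

$$\int\psi s^{1+p}\geqslant\Big(\frac23\Big)^p\int\psi s.\tag{19}$$

Write $u_0=c(x)s$ with $c_1\leqslant c(x)\leqslant c_2$. The left side of (18) is concave in $c$, so (18) holds throughout $[c_1,c_2]$. Take $v=\tau s$ in (9) and use (18) and (19):

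$$L_0(\tau)=\tau\int\psi\Big[c^p\Big(1+p-\frac{pc}\tau\Big)s^{1+p}-\lambda_1s\Big]>0.\qquad∎$$

For the differential equation, (18) holds on a nontrivial interval for every $p\in(0,1]$. Indeed, take $k=4\pi/3$ and $B=M=k^{2/p}$. At $c=\tau$ the condition reduces to $\frac{16}9>3^{p/2}$, which is true. We do not claim that (2) converges from every start allowed in part (i), since without the cap an iterate may leave the region where $\mu_2>0$.

**Example 2:** Let $p=\frac12$, as in [2] and [15]. Consider the differential equation, or the difference equations with any even $N\geqslant10$. Then

$$\lambda_2>38.19,\qquad \lambda(5)>24.48,\qquad M_0<390.$$

We may take $M=640$, $k=5$ and $B=590$, because $\frac32\sqrt{640}<37.95$ and $\sqrt{590}<24.3$. Then $\tau>353$. The right side of (18) is less than $12.1$. The left side exceeds $12.4$ at $c=80$ and $15$ at $c=640$.

Hence, on all these meshes and for the differential equation itself, Newton's method converges to the positive solution from every starting function with

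$$80\sin\pi x\leqslant u_0(x)\leqslant640\sin\pi x.$$

No symmetry or smoothness of $u_0$ is needed, and the estimate (16) holds with a single $\Lambda$ for all these meshes. The region contains the starting function $130\sin\pi x$ of [2] and [15], so convergence of (2) from it is guaranteed without preliminary iterations.
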